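# Factorial Convergence of Tube MPC with a Fixed-Size Learner for Locally Controllable Plants with Lipschitz Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep model predictive control (MPC) pairs tube MPC with a learner that cancels a matched uncertainty. Its convergence theorem requires a fast MPC and a network whose reconstruction error is a small multiple of $\|x\|^2$. We remove both requirements by changing only the learner. We assume exact state measurements, a controllable linearization, and an uncertainty that lies within the learner's control authority and is Lipschitz near the origin, with unknown constant. A randomized learner then respects all constraints and achieves $\|x_t\|\le t^{-\mu t}$ for all large $t$, almost surely. Both $\mu>0$ and the number of values stored depend only on the state and input dimensions. No controller that respects the state constraint can guarantee a rate faster than $t^{-6t}$, even with unlimited memory.

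## 1 Introduction

Mishra, Gasparino, Velasquez and Chowdhary [1] combine tube MPC [2] with a deep network whose output layer is adapted online. Their main theorem gives $x_t\to0$ under two restrictions. The contraction factor of the MPC must satisfy $\gamma^2<1/2$. The reconstruction error of every feature map used online must be at most $\beta\|x\|^2$, with $\beta$ small. The features must therefore already match the uncertainty to first order at the origin.

Other guarantees in adaptive control use a model class or a growing data set. Köhler [3] bounds the cumulative tracking error of adaptive MPC for linearly parametrized plants. Kernel and random-feature models are treated in [4, 5]. Nearest-neighbor and Lipschitz interpolation methods handle unstructured uncertainty by accumulating data [6, 7], also within MPC [8]. Consistent model chasing gives finitely many violations of a fixed objective [9]. We know of no earlier result that gives superexponential convergence for general Lipschitz uncertainty.

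We prove three results, the first and third under the tube conditions of [1].

1. **Factorial convergence (Theorem 1).** Suppose the nominal model has a controllable linearization, and the uncertainty is within the learner's authority and Lipschitz near the origin. A single randomized learner of fixed size gives $\|x_t\|\le t^{-\mu t}$ eventually, almost surely. The Lipschitz constant is unknown and affects neither $\mu$ nor the size.
2. **Optimality (Theorem 2).** The order $t\log t$ of $\log(1/\|x_t\|)$ cannot be improved by any controller that respects the state constraint, even for uncertainties of arbitrarily small $C^1$ norm.
3. **The original learner (Proposition 1).** For the update law of [1], the condition on $\gamma$ can be dropped, and a sufficiently small linear error bound suffices. The threshold for the linear bound is sharp, so the first result needs a different learner.

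The main idea is to avoid learning at the origin, where the uncertainty may be far from affine at every scale. Near a *random* point, a Lipschitz map is almost affine at all but a few scales, by a theorem of Dorronsoro [10]. The controller follows a small loop through such a point, and an affine model there removes almost all of the tracking error on each lap. The precision gained is used to build a model on a much smaller loop, after which the old model is discarded.

Several ingredients are borrowed. Reusing the previous lap is iterative learning control [11]. Waiting for a close approach to a periodic orbit and then using a fitted linear model comes from the control of chaos [12]. Repeated affine interpolation is the idea of the secant method [13]. Proposition 1 is a small-gain refinement of standard estimates [14].

Sections 2 and 3 describe the plant and the MPC, §4 gives an example, and §5 concludes. The learner, the formal statements and the proofs are in Appendices A, B and C.

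We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_Q^2=v^\top Qv$, $B(z,r)$ for the closed ball, and $e_i$ for the coordinate vectors.

## 2 Problem setup

The plant is
$$x_{t+1}=f(x_t)+g(x_t)\big(u_t+h(x_t)\big),\tag{1}$$
with the following standing conditions.

- **(1-a)** The constraints are $x_t\in\mathcal X$ and $u_t\in\mathbb U$, where $\mathcal X\subset\mathbb R^d$ is compact and $\mathbb U=\{u\in\mathbb R^m:\|u\|_\infty\le u_{\max}\}$.
- **(1-b)** The maps $f,g$ are known and Lipschitz, $\|g\|\le\delta_g$, and $g$ has rank $m$ everywhere.
- **(1-c)** The map $h$ is unknown and Borel measurable, with $\|gh\|\le w_{\max}$.

The state is measured exactly. Put $\bar f(x,a)=f(x)+g(x)a$. At time $t+1$ the controller can compute the *net input*
$$a_t:=u_t+h(x_t)=g(x_t)^\dagger\big(x_{t+1}-f(x_t)\big),\tag{2}$$
and hence the value $h(x_t)$.

## 3 Model predictive controller

We use the MPC of [1]. The input is $u_t=u_t^m+u_t^a$, where the learner supplies $u_t^a$ with $\|u_t^a\|\le u^a_{\max}<u_{\max}$. Define
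$$\tilde u_t=u_t^a+h(x_t),\qquad \mathbb U'=\{u:\|u\|_\infty\le u_{\max}-u^a_{\max}\},\qquad w'_{\max}=w_{\max}+\delta_gu^a_{\max}.$$
Let $(x_t^r,u_t^r)$ be a trajectory of $\bar f$ that starts at $x_0$, has inputs in $\mathbb U'$, and is zero for $t\ge N$. In particular, $f(0)=0$. For positive definite weights, let
$$J_t(x,\mathbf u)=\|z_N\|_{Q_f}^2+\sum_{i=0}^{N-1}\Big(\|z_i-x^r_{t+i}\|_Q^2+\|\mathbf u_i-u^r_{t+i}\|_{Q_u}^2\Big),$$
where $z_0=x$ and $z_{i+1}=\bar f(z_i,\mathbf u_i)$. The input $u_t^m$ is the first move of a measurably selected minimizer of
$$V_t=\min\{J_t(x_t,\mathbf u):\ \mathbf u_0+u_t^a\in\mathbb U,\ \ \mathbf u_1,\dots,\mathbf u_{N-1}\in\mathbb U'\}.\tag{3}$$

Fix $c>0$. The tube $X_c$ is the set of $x$ with $J_t(x,\mathbf u)\le c$ for some $t$ and some $\mathbf u\in(\mathbb U')^N$. By (1-b), the following constants can be chosen uniformly in $t$ and in such $\mathbf u$:

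- $c_1$ is the smallest eigenvalue of $Q$;
- $c_2\ge c_1$ satisfies $J_t(x,(u^r_{t+i})_i)\le c_2\|x-x_t^r\|^2$;
- $c_3$ and $c_4$ are Lipschitz constants of $J_t(\cdot,\mathbf u)$ and $\sqrt{J_t(\cdot,\mathbf u)}$ on $X_c+B(0,w'_{\max})$.

The constant $c_4$ exists because $\sqrt{J_t}$ is the norm of a Lipschitz function of $x$. Put $\gamma=1-c_1/c_2\in[0,1)$. The first assumption collects the tube conditions of [1].

**Assumption 1.** We have $X_c\subset\mathcal X$ and $c_3w'_{\max}<(1-\gamma)c$. Whenever $\|x\|^2_{Q_f}\le c$, some $u'\in\mathbb U'$ satisfies
$$\|\bar f(x,u')\|_{Q_f}^2\le\|x\|_{Q_f}^2-\|x\|_Q^2-\|u'\|_{Q_u}^2.$$

The second replaces the conditions of [1] on the network and on $\gamma$. It is not implied by them.

**Assumption 2.**

(a) The maps $f,g$ are $C^1$ near $0$, and $(\partial_x f(0),g(0))$ is controllable.

(b) The map $h$ is Lipschitz on some neighborhood of $0$, $\|h\|\le u^a_{\max}$ on $X_c$, and $\|h(0)\|<u^a_{\max}$.

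The controller knows neither the neighborhood nor the Lipschitz constant in (b).

Our learner acts mainly through *requests*. Let $\bar u_t$ be the first move of a minimizer of $J_t(x_t,\cdot)$ over $(\mathbb U')^N$. The MPC selects this minimizer whenever it also solves (3). To request an input $u$, the learner takes $u_t^a$ to be the projection of $u-\bar u_t$ onto $B(0,u^a_{\max})$. Lemma 1 shows that every request is safe, and that the requests needed near the origin are applied exactly.

## 4 Example

The learner of [1] evaluates a feature vector $\phi_t$ at $x_t$ and uses
$$u_t^a=-K_t^\top\phi_t,\qquad K_{t+1}=\operatorname{Proj}\Big(K_t+\theta\,\frac{\phi_t\tilde u_t^\top}{\|\phi_t\|^2}\Big),\qquad 0<\theta<1.\tag{4}$$
The Euclidean projection is onto a compact convex set that contains $K_0$ and the ideal weights $W^*$, and that enforces $\|u^a_t\|\le u^a_{\max}$.

Take $d=m=N=1$, $f=0$, $g=1$, unit cost weights, $\mathcal X=[-1,1]$ and $c=1/4$. Then $u_t^m=0$, $c_1=c_2=c_4=1$ and $\gamma=0$. Assumption 1 holds when $x_0$, $w_{\max}$ and $u^a_{\max}$ are small.

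Let $\phi_t=1$, $W^*=0$, and $h(x)=-(1-\theta/2)x$, saturated at a small level. For small $x_0\neq0$ and $K_0=\theta x_0/2$, substitution in (4) gives
$$x_t=(-1)^tx_0,\qquad K_t=\theta x_t/2.$$
The state does not converge, although Assumption 2 holds. With the learner of Appendix A, the same plant converges at a factorial rate.

## 5 Conclusion

Under Assumptions 1 and 2, the best asymptotic rate that can be guaranteed against Lipschitz matched uncertainty is $\exp(-\Theta(t\log t))$, and a learner of fixed size attains it. That learner uses affine models in place of hidden layers.

The result is asymptotic. The time at which the rate sets in depends on $h$ and can be extremely large, and the construction uses exact measurements and real arithmetic. We have not determined the best constant in the exponent. Theorem 1 does not cover plants that are only stabilizable.

# Appendix

## A The learner

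Put $D=d(m+1)$ and $\ell=6d$. The learner starts at any fixed time at or after $N$. Until then, any admissible $u^a_t$ may be used, for example (4).

### A.1 Loops and elementary operations

A *leg* is a point $p=(x,\mathbf a)\in\mathbb R^D$, consisting of a state and $d$ net inputs. Let $\Phi_0(p)=x,\Phi_1(p),\dots,\Phi_d(p)$ be the corresponding states of $\bar f$. The map to be learned is
$$H(p)=\big(h(\Phi_0(p)),\dots,h(\Phi_{d-1}(p))\big).$$
It is Lipschitz near $0$. Starting from $x$, the inputs $\mathbf a-H(p)$ make the true plant follow the leg $p$. By (2), any $d$ consecutive steps give the exact value of $H$ at the leg actually followed.

By Assumption 2(a), there is a known $C^1$ map $\Psi$ such that, near $0$,
$$\Phi_d\big(x,\Psi(x,\mathbf a,y)\big)=y,\qquad \Psi\big(x,\mathbf a,\Phi_d(x,\mathbf a)\big)=\mathbf a.\tag{5}$$
To construct it, let $P$ be a right inverse of $\partial_{\mathbf a}\Phi_d(0)$. Solve $\Phi_d(x,\mathbf a+Pv)=y$ for $v$ by the implicit function theorem, and set $\Psi=\mathbf a+Pv$. Set $\Psi=0$ outside its domain.

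The *petal* of $p=(x,\mathbf a)$ is the nominal path from $0$ to $0$ formed by the three legs
$$(0,\Psi(0,0,x)),\qquad p,\qquad (y,\Psi(y,0,0)),\qquad\text{where }y=\Phi_d(p).$$
The *loop* $\Gamma(p,q)$ is the petal of $q$ followed by the petal of $p$. It has $\ell$ steps, with states $x_i^*$ and net inputs $a_i^*$. These are Lipschitz in $(p,q)$ near $0$ and vanish at $(0,0)$. We call the leg $p$ the *anchor*. It occupies steps $4d,\dots,5d-1$.

The *buffer* holds $\ell$ pairs $(\bar x_i,h(\bar x_i))$, one for each position in the loop. Each lap overwrites them with its own samples. Between laps, the *error* relative to a loop is the largest of $\|x_t\|$ and the distances $\|\bar x_i-x_i^*\|$.

There are three elementary operations on a given loop.

- **Run with a model $\hat A$ of $H$.** Make $\ell+1$ laps. At each position $i$ outside the anchor, request $a_i^*-h(\bar x_i)$. On entering the anchor at a state $\tilde x$, put $\tilde{\mathbf a}=\Psi(\tilde x,\mathbf a,\Phi_d(p))$ and request the $d$ inputs $\tilde{\mathbf a}-\hat A(\tilde x,\tilde{\mathbf a})$.
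- **Shake of amplitude $s$.** Form a list of $7d$ inputs: $d$ copies of $-h(\bar x_0)$, followed by $a_i^*-h(\bar x_i)$ for $0\le i<\ell$. Add a vector $\xi$ drawn uniformly from $B(0,s)\subset\mathbb R^{7md}$, and request the result. The last $\ell$ steps count as a lap.
- **Blind try of order $k$.** For $k+7d$ steps, draw $u_t^a$ independently and uniformly from $B(0,u^a_{\max})$. The last $\ell$ steps count as a lap.

### A.2 Fitting and testing affine models

Time is divided into epochs $k=k_0,k_0+1,\dots$. Epoch $k$ uses
$$\tau=\tau_k=\frac1{\log k},\quad \lambda=2^{-k/(16(D+1))},\quad M=\lceil2^{k/4}\rceil,\quad S=\lceil k^{3/4}\rceil,\quad T=\lceil2^{k^{4/5}}\rceil.$$
Choose $k_0$, depending only on $D$, so that $\lambda\le\tau^2\le1/2$ for all $k\ge k_0$.

The learner keeps a loop $\Gamma(p,q)$ and a *station* $(p,R,A)$, where $A$ is an affine model of $H$ that has been tested on $B(p,R)$. Whenever another model $A'$ is used in a run, its value $A'(w)$ is first projected onto $B(A(w),\tau^3R)$. We call this *clipping*.

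In the following routines, $z$ is either $p$ or $q$. Runs use $A$ unless another model is specified.

- **Fetch $w$ with accuracy $\delta$.** The target is $\Gamma(p,q)$ with $w$ in place of $z$. Alternate a run and a shake of amplitude $\tau^2R$, at most $T$ times each. Stop as soon as an operation ends with error at most $\delta$. Return the sample of $H$ taken on the last lap at the leg corresponding to $w$. If this never happens, the fetch fails.
- **Fit$(z,r)$.** Fetch $z+re_1,\dots,z+re_D,z$, in this order, with accuracy $\tau^5r$. Return the affine interpolant of the $D+1$ samples.
- **Test$(z,r,A')$.** Fetch each point of $(z+\tau^5r\,\mathbb Z^D)\cap B(z,r)$ with accuracy $\tau^5r$, taking $z$ last. Check that $\|H-A'\|\le\tau^4r$ at each sample, and then discard the sample.

A fit or test fails if a fetch fails, an interpolation is singular, or a check is violated. When a test passes, $(z,r,A')$ becomes the station. There are two ways to look for a new station.

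- **Slow attempt at $z$.** For $r=2^{-i}\tau^2R$, $i=0,\dots,S$, call Fit$(z,r)$ and test the result, if there is one. Stop at the first pass. The attempt fails if there is none.
- **Fast attempt.** Put $r_j=\lambda^jR$ and $A_0=A$. For $j=1,\dots,M$, obtain $A_j$ from Fit$(p,r_j)$, using the model $A_{j-1}$. Then call Test$(p,r_M,A_M)$, using $A_{M-1}$. Any failure ends the attempt and leaves the station unchanged.

### A.3 One epoch

1. **Acquisition.** This step is performed only in the first epoch and after a failed epoch. Draw $p$ uniformly from $B(0,1/k)$ and put $q=0$. Fit and test at $p$ with $r=2^{-i}/k$, $i=0,\dots,S$, until a test passes. Here each fetch uses up to $2^{k^2}$ blind tries of order $k$ in place of runs and shakes.
2. Put $\rho_k=2^{-2^k}R$ and draw $q$ uniformly from $B(0,\rho_k)$. Put the samples of the petal of $p$ in the second half of the buffer. Fill the first half with copies of the first of these samples.
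3. While $R>\rho_k$, make a fast attempt. If it fails, make a slow attempt at $p$.
4. Make a slow attempt at $q$. If it succeeds, rename $q$ as $p$ and discard the old petal.

If acquisition or a slow attempt fails, the epoch fails and the next one begins. Each successful iteration of step 3 at least halves $R$. So that step has at most $2^k$ iterations, and every epoch is finite.

The learner stores one buffer, one loop, three affine maps, $D+1$ samples of $H$, one random vector $\xi$, and a few radii. This amounts to $O(D^2)$ real numbers, together with $O(D)$ integer counters.

## B Stability

The first two parts of the following lemma are the standard tube argument [1, 2].

**Lemma 1.** Let Assumption 1 hold, and let $\|u_t^a\|\le u^a_{\max}$ for all $t$.

(i) For all $t$, we have $V_t\le c$, $x_t\in X_c$ and $u_t\in\mathbb U$.

(ii) With $\kappa_1=c_4\delta_g$ and $\kappa_2=c_3\delta_g$,
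$$V_{t+1}^{\nu/2}\le\gamma^{\nu/2}V_t^{\nu/2}+\kappa_\nu\|\tilde u_t\|,\qquad\nu=1,2.\tag{6}$$

(iii) Under Assumption 2(b), there is $r_*>0$ with the following property. If $t\ge N$ and $\|x_t\|\le r_*$, then $u_t^m=\bar u_t$, and every request $u$ with $\|u+h(x_t)\|\le r_*$ results in $u_t=u$.

We first record what this gives for the original learner.

**Proposition 1.** Let Assumption 1 hold, and use (4) with $0<\sigma_0\le\|\phi_t\|\le\sigma$. Fix $\nu\in\{1,2\}$. Suppose that $\|h(x_t)-W^{*\top}\phi_t\|\le\beta\|x_t\|^\nu$ for all large $t$, where
$$\beta<\beta_\nu:=\Big(1-\frac\theta2\Big)\frac{\sigma_0}{\sigma}\,\frac{c_1^{\nu/2}(1-\gamma^{\nu/2})}{\kappa_\nu}.$$
Here $\kappa_\nu$ may be any positive constant for which (6) holds for all large $t$. Then $\sum_t\|x_t\|^{2\nu}<\infty$.

In this notation, the threshold in [1, Theorem 1] is
$$\frac{\sigma_0c_1}{\sigma\kappa_2}\sqrt{(1-\theta)(1-2\gamma^2)/2},$$
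where the proof in [1] takes $\sigma_0=m$ and a local value of $\kappa_2$. It is at most $\beta_2$, because $1-\theta\le(1-\theta/2)^2$ and $1-2\gamma^2\le2(1-\gamma)^2$. The example in §4 has $\beta=\beta_1$, so $\beta_1$ cannot be increased in general.

In Lemmas 2–4, Assumptions 1 and 2 are in force. The constants $C$ and $\Lambda$, and the meaning of "large $k$", may depend on $h$, the plant and the MPC. The learner does not use them.

**Lemma 2.** There is $\Lambda\ge2$ with the following properties. Consider an operation on $\Gamma(p,q)$, where $\|p\|,\|q\|\le1/\Lambda$, that starts with error at most $E$.

(i) Suppose $\|\hat A-H\|\le\eta$ on $B(p,r)$ and $\Lambda(E+\eta)\le r\le1/\Lambda$. Then a run stays within $r$ of the loop and ends with error at most $\Lambda\eta$.

(ii) Suppose $E,s\le1/\Lambda$. Then a shake stays within $\Lambda(E+s)$ of the loop and ends with at most this error. If also $\Lambda E\le s$ and $0<\delta\le s$, it ends with error at most $\delta$ with probability at least $(\delta/(\Lambda s))^{7md}$.

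(iii) Suppose $k\ge\Lambda$ and $0<\delta\le1/\Lambda$. Whatever the value of $E$, a blind try of order $k$ ends with error at most $\delta$ with probability at least $\Lambda^{-k}(\delta/\Lambda)^{7md}$.

The probabilities are conditional on the past.

We measure the distance of $H$ from affine maps by
$$\omega(z,r)=\frac1r\,\inf_{A\text{ affine}}\ \sup_{B(z,2r)}\|H-A\|.$$

**Lemma 3.** Let $z$ be uniform in $B(0,\rho)$, with $\rho$ sufficiently small. With probability at least $1-Ck^{-4/3}$,
$$\sum_i\omega(z,r_i)^{2D+2}\le k^{2/3}\quad\text{for every sequence with }r_0\le\rho,\ \ 0<r_{i+1}\le r_i/2.\tag{7}$$
The constant $C$ does not depend on $\rho$ or $k$.

Call a fast attempt *clean* if $\omega(p,r_j)\le\lambda^2$ for $0\le j\le M$.

**Lemma 4.** For all large $k$, the following statements hold in epoch $k$, whatever happened earlier.

(i) If Fit$(z,r)$ returns $A'$, then $\|H-A'\|\le C\omega(z,r)r$ on $B(z,2r)$. If $\omega(z,r)\le\tau^5$, no check in the test of $A'$ is violated. If the test passes, then $\|H-A'\|\le2\tau^4r$ on $B(z,r)$.

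(ii) In steps 3 and 4, before each operation,
$$\|H-A\|\le\tau^3R\text{ on }B(p,R),\quad\text{and the error relative to }\Gamma(p,q)\text{ is at most }\tau R.\tag{8}$$
Throughout these steps, $\|x_t\|\le C(\|p\|+\|q\|+R)$.

(iii) Each fetch in acquisition or in a slow attempt fails with conditional probability at most $e^{-k^2}$.

(iv) A clean fast attempt succeeds, and each of its fetches takes a single run.

**Theorem 1.** Let Assumptions 1 and 2 hold, and control (1) by the MPC (3) and the learner of Appendix A. Then $x_t\in\mathcal X$ and $u_t\in\mathbb U$ for all $t$. Almost surely,
$$\|x_t\|\le t^{-\mu t}\quad\text{for all large }t,\qquad\text{where }\ \mu=\frac1{80(D+1)^2\,\ell(\ell+1)}.$$

In the converse, a *controller* is any measurable rule that selects $u_t$ from $x_0,\dots,x_t$ and an independent random seed.

**Theorem 2.** Let (1-a) and (1-b) hold. For every controller, every $x_0$ and every $L>0$, there is a $C^1$ map $h$, bounded by $L$ and $L$-Lipschitz, with the following property. Almost surely, either the state leaves $\mathcal X$, or
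$$\|x_t\|\ge t^{-6t}\quad\text{for all large }t.$$

For small $L$, this $h$ satisfies (1-c) and Assumption 2(b). The two theorems therefore match up to the constant in the exponent.

## C Proofs

### Proof of Lemma 1

We have $V_0=0$ and $x_0\in X_c$. Suppose $V_t\le c$. The predicted terminal state satisfies $\|z_N\|_{Q_f}^2\le c$. Shift the optimal sequence and append the input $u'$ from Assumption 1. This gives $\mathbf u'\in(\mathbb U')^N$ such that, with $\hat x=\bar f(x_t,u_t^m)$,
$$J_{t+1}(\hat x,\mathbf u')\le V_t-c_1\|x_t-x_t^r\|^2\le\gamma V_t.$$
The sequence $\mathbf u'$ is feasible for every admissible $u^a_{t+1}$. Also, $x_{t+1}-\hat x=g(x_t)\tilde u_t$ has norm at most $w'_{\max}$. The definitions of $c_3$ and $c_4$ give (6), and
$$V_{t+1}\le J_{t+1}(x_{t+1},\mathbf u')\le\gamma c+c_3w'_{\max}<c.$$
The input constraint is imposed in (3). This proves (i) and (ii).

For $t\ge N$, every minimizer of (3) satisfies $\|\mathbf u_0\|_{Q_u}^2\le c_2\|x_t\|^2$. For small $x_t$ it therefore lies in $(\mathbb U')^N$, so $u_t^m=\bar u_t=O(\|x_t\|)$. A request as in (iii) has $\|u-\bar u_t\|\le\|h(0)\|+Cr_*$. This is below $u^a_{\max}$ when $r_*$ is small. ∎

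### Proof of Proposition 1

Put $\tilde K_t=K_t-W^*$, $\varepsilon_t=h(x_t)-W^{*\top}\phi_t$ and $b=1-\theta/2$. Then $\tilde K_t^\top\phi_t=\varepsilon_t-\tilde u_t$. Since the projection is nonexpansive,
$$\|\tilde K_{t+1}\|_F^2-\|\tilde K_t\|_F^2\le\frac{\theta}{\|\phi_t\|^2}\big(2\tilde u_t^\top\varepsilon_t-2b\|\tilde u_t\|^2\big)\le\frac{\theta}{b\sigma_0^2}\|\varepsilon_t\|^2-\frac{\theta b}{\sigma^2}\|\tilde u_t\|^2.$$
Let $|\cdot|_2$ be the $\ell^2$ norm over a finite interval that starts at a fixed large time. Summing the last inequality, and using (6) and $c_1\|x_t\|^2\le V_t$, gives
$$|\tilde u|_2\le C+\frac{\sigma}{b\sigma_0}|\varepsilon|_2,\qquad |V^{\nu/2}|_2\le C+\frac{\kappa_\nu}{1-\gamma^{\nu/2}}|\tilde u|_2,\qquad|\varepsilon|_2\le\frac{\beta}{c_1^{\nu/2}}|V^{\nu/2}|_2.$$
The product of the three gains is $\beta/\beta_\nu<1$. Hence $|V^{\nu/2}|_2$ is bounded independently of the length of the interval. ∎

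### Proof of Lemma 2

While the states and the requested net inputs stay in a small fixed neighborhood of $0$, requests are exact by Lemma 1(iii), and all maps involved are Lipschitz. A run or a shake has a fixed number of steps. For large $\Lambda$, the bounds below therefore show, step by step, that this neighborhood is never left.

(i) Start the run at time $0$. Let $\Delta_t$ be the distance of $x_t$ from the corresponding state of the loop. For $-\ell\le t<0$, use the initial buffer entries. Outside the anchor, the net input is $a_i^*+h(x_t)-h(\bar x_i)$, so
$$\Delta_{t+1}\le C(\Delta_t+\Delta_{t-\ell}).\tag{9}$$

Suppose the anchor is entered at time $t$. By (5), the leg $\tilde p=(\tilde x,\tilde{\mathbf a})$ ends at $\Phi_d(p)$ and satisfies $\|\tilde p-p\|\le C\Delta_t$. If $C\Delta_t\le r$, the requested inputs are within $\eta$ of $\tilde{\mathbf a}-H(\tilde p)$, under which the plant would follow $\tilde p$ exactly. Therefore
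$$\Delta_{t+j}\le C(\Delta_t+\eta)\quad(0\le j\le d),\qquad\Delta_{t+d}\le C\eta.\tag{10}$$
Induction over the $\ell(\ell+1)$ steps gives $\Delta_t\le C(E+\eta)$ throughout, with a larger $C$. For large $\Lambda$, this justifies each use of (10) and keeps the run within $r$ of the loop.

Now write $\Delta_{i,j}=\Delta_{5d+i\ell+j}$, for times within the run. By (10), $\Delta_{i,0}\le C\eta$ for all $i\ge0$. By (9),
$$\Delta_{i,j+1}\le C(\Delta_{i,j}+\Delta_{i-1,j})\qquad(0\le j<5d).$$
Induction on $j$ gives $\Delta_{i,j}\le C\eta$ for $0\le j\le5d$ and $i\ge j$. Together with (10), this gives $\Delta_t\le C\eta$ for $t\ge5d+5d\ell$. The last lap starts at time $\ell^2\ge5d+5d\ell$.

(ii) Consider the path that goes from the current state $x$ to $0$ with net inputs $\Psi(x,0,0)$, and then follows the loop exactly. It is produced by a perturbation $\xi^*$ with $\|\xi^*\|\le CE$. The actual path is within $C\|\xi-\xi^*\|$ of it, which gives the first claim.

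Under the additional hypotheses, $B(\xi^*,\delta/\Lambda)\subset B(0,s)$ for large $\Lambda$. Every $\xi$ in the smaller ball gives error at most $\delta$. The ratio of the two volumes is the stated probability.

(iii) Fix a small $r'>0$. Choose $\zeta>0$ with $\kappa_2\zeta/(1-\gamma)\le c_1r'^2/2$. Since $\|h(x_t)\|\le u^a_{\max}$, each step has $\|\tilde u_t\|\le\zeta$ with conditional probability at least $1/\Lambda$. If this happens in each of the first $k$ steps, then (6) gives $\|x\|\le r'$ at the end of them, because $k\geq\Lambda$ is large.

Now consider the path used in (ii). For small $r'$ and large $\Lambda$, its states and net inputs have norm at most $r_*/2$. While $\|x_t\|\le r_*$, the net input is conditionally uniform on a ball of radius $u^a_{\max}$ that contains $B(0,r_*)$. So each of the remaining $7d$ net inputs is within $\delta/C$ of the desired one with conditional probability at least $(\delta/\Lambda)^m$. For a suitable $C$, these events keep the plant within $\delta$ of the path. ∎

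### Proof of Lemma 3

We use the following case of Dorronsoro's theorem [10]. For $F\in W^{1,4}(\mathbb R^D)$, define
$$\Omega(z,s)=\inf_{A\text{ affine}}\frac1{s\,|B(z,s)|}\int_{B(z,s)}\|F-A\|,\qquad G(z)^2=\int_0^\infty\Omega(z,s)^2\,\frac{ds}s.$$
Then $\|G\|_{L^4}\le C\|F\|_{W^{1,4}}$. The vector-valued case follows coordinatewise.

Let $F(w)$ be $(H(\rho w)-H(0))/\rho$, multiplied by a fixed smooth cutoff that equals $1$ on $B(0,5)$ and is supported in $B(0,6)$. The Lipschitz constant and the $W^{1,4}$ norm of $F$ are bounded independently of $\rho$. Since $\omega$ is invariant under this rescaling, we may take $\rho=1$ and replace $H$ by $F$.

Let $\|z\|\le1$ and $r\le1$, and let $A$ attain $\Omega(z,2r)$. Comparison with the constant map $F(z)$ shows that $\|A-F(z)\|$ has mean at most $Cr$ on $B(z,2r)$. Hence $A$ has slope at most $C$, and
$$\sup_{B(z,2r)}\|F-A\|=br\qquad\text{for some }b\text{ with }\omega(z,r)\le b\le C.$$
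Since $F-A$ is $C$-Lipschitz, its norm is at least $br/2$ on a fraction at least $b^D/C$ of the ball. Thus $b^{D+1}\le C\,\Omega(z,2r)$.

Also $\Omega(z,2r)\le C\,\Omega(z,s)$ for $2r\le s\le4r$. It follows that
$$\omega(z,r)^{2D+2}\le C\int_{2r}^{4r}\Omega(z,s)^2\,\frac{ds}s.$$
For a sequence as in (7), these intervals have disjoint interiors, so the sum is at most $CG(z)^2$. Markov's inequality for $G^4$ completes the proof. ∎

### Proof of Lemma 4

By construction, all centers $p,q$ and all radii in epoch $k$ are at most $1/k$ in size. The smallness conditions of Lemma 2 therefore hold for large $k$. We also use $\tau\to0$, $\tau_{k-1}/\tau_k\to1$ and $\lambda=o(\tau^5)$.

(i) By (2), a successful fetch of $w$ with accuracy $\tau^5r$ returns an exact sample of $H$ at a point within $C\tau^5r$ of $w$. The interpolation nodes thus lie in $B(z,2r)$ and form a uniformly nondegenerate simplex. An affine map bounded by $b$ at the nodes is bounded by $Cb$ on $B(z,2r)$ and has slope at most $Cb/r$.

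Apply this to $A'-A^*$, where $A^*$ attains $\omega(z,r)$. This gives the first claim. The second follows from $C\tau^5\le\tau^4$.

Applying the same fact to $A'-H(z)$ shows that $A'$ has slope at most $C$. Every point of $B(z,r)$ is within $C\tau^5r$ of a tested sample. A passed test therefore gives $\|H-A'\|\le\tau^4r+C\tau^5r\le2\tau^4r$ on that ball.

(ii) The station present at step 2 passed a test in epoch $k$ or $k-1$. Part (i), applied to that epoch, gives the first half of (8). That test ended with a fetch of its center. Hence the error after step 2 is at most $\tau_{k-1}^5R+C\rho_k\le\tau R$. In the same way, (8) holds after each change of station in step 3.

Suppose (8) holds. For $w\in B(p,R)$, the value $H(w)$ lies in the clipping ball. Every clipped model $\hat A$ obtained from a model $A'$ therefore satisfies
$$\|\hat A(w)-H(w)\|\le\min\{2\tau^3R,\ \|A'(w)-H(w)\|\}.\tag{11}$$
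Every target loop differs from $\Gamma(p,q)$ by at most $C\tau^2R$, and its anchor is within $\tau^2R$ of $p$. So Lemma 2(i) applies with $E=2\tau R$, $\eta=2\tau^3R$ and $r=R/2$. A run ends with error at most $2\Lambda\tau^3R$ relative to its target.

Each shake follows a run with the same target. By Lemma 2(ii), it ends with error at most $2\Lambda\tau^2R$. After either operation, the error relative to $\Gamma(p,q)$ is at most $C\tau^2R\le\tau R$. Thus (8) persists. Both operations stay within $R$ of the target loop, which gives the bound on $\|x_t\|$.

(iii) In a slow attempt, each shake starts with $E\le2\Lambda\tau^3R$ and has $s=\tau^2R\ge\Lambda E$. The required accuracy satisfies $\tau^52^{-S}\le\delta/s\le1$. By Lemma 2(ii), each shake succeeds with conditional probability at least $2^{-Ck^{3/4}}$. All $T$ shakes fail with probability at most $\exp(-T2^{-Ck^{3/4}})\le e^{-k^2}$.

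In acquisition, Lemma 2(iii) gives success probability at least $2^{-Ck}$ for each of the $2^{k^2}$ tries. The same bound follows.

(iv) We claim that when Fit$(p,r_j)$ begins,

- $\|H-A_{j-1}\|\le C\lambda^2r_{j-1}$ on $B(p,r_{j-1})$, and
- the error relative to $\Gamma(p,q)$ is at most $\tau r_{j-1}$.

Here $C$ is the constant in (i), so it does not depend on $j$. For $j=1$, the claim follows from (i) and (8), because $A_0$ was produced by Fit$(p,R)$.

Assume the claim for $j$. By (11), clipping does not increase the error of $A_{j-1}$. For a target in $B(p,r_j)$, apply Lemma 2(i) with $E=2\tau r_{j-1}$ and $r=r_{j-1}/2$. The first run ends with error at most
$$C\Lambda\lambda^2r_{j-1}=C\Lambda\lambda r_j\le\tau^5r_j,$$
so the fetch stops. The error relative to $\Gamma(p,q)$ is then $O(r_j)$, which is at most $\tau r_{j-1}$. The same argument therefore applies to the next fetch.

The last fetch of the fit targets $p$ and leaves error at most $\tau^5r_j$. Together with (i), this proves the claim for $j+1$. The argument for $j=M$ also covers the fetches of the final test. That test passes by (i), since $\lambda^2\le\tau^5$. ∎

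### Proof of Theorem 1

The learner always satisfies $\|u_t^a\|\le u^a_{\max}$, so Lemma 1 gives the constraints.

*All late epochs succeed.* Epoch $k$ draws at most two centers. By Lemma 3, each violates (7), for the ball from which it was drawn, with conditional probability at most $Ck^{-4/3}$. The epoch makes $2^{O(k)}$ fetches in acquisition and slow attempts. By Lemma 4(iii), the probability that one of these fails is at most $2^{O(k)}e^{-k^2}$.

Both bounds are summable. By the Borel–Cantelli lemma, almost surely neither event occurs in any sufficiently late epoch. Fix such an outcome.

Every radius used at a center is at most the radius of the ball from which that center was drawn. By (7), the number of radii in acquisition or in a slow attempt with $\omega>\tau^5$ is at most
$$k^{2/3}\tau^{-10(D+1)}<S.$$
By Lemma 4(i), some test then passes. So all late epochs succeed, and acquisition occurs only finitely often.

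*Length of a late epoch.* The anchor $p$ is fixed during step 3. For fixed $j\in\{0,\dots,M\}$, the radii $\lambda^jR$ of successive fast attempts decrease by a factor of at least two. By (7), at most
$$k^{2/3}\lambda^{-4(D+1)}=k^{2/3}2^{k/4}$$
of them have $\omega>\lambda^2$. Hence at most $(M+1)k^{2/3}2^{k/4}=2^{k/2+o(k)}$ fast attempts are not clean.

A fetch takes $O(T)=2^{o(k)}$ steps, and a test has $O(\tau^{-5D})$ fetches. A slow attempt therefore takes $2^{o(k)}$ steps, and any fast attempt takes at most $2^{k/4+o(k)}$ steps. The attempts that are not clean, the slow attempts that follow them, and step 4 together take at most $2^{3k/4+o(k)}$ steps.

A clean attempt lowers $\log_2R$ by $kM/(16(D+1))$. There are thus at most
$$1+\frac{16(D+1)2^k}{kM}$$
clean attempts. By Lemma 4(iv), each takes $(1+o(1))M(D+1)\ell(\ell+1)$ steps. Consequently, epoch $k$ lasts at most
$$(1+o(1))\,C_0\,\frac{2^k}k\ \text{ steps},\qquad C_0=16(D+1)^2\ell(\ell+1).$$

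*The rate.* Summing over epochs, every time $t$ in epoch $k$ satisfies $t\le(2+o(1))C_02^k/k$. In particular, $\log_2t\le k$ for large $k$. Since $\mu=1/(5C_0)$,
$$\mu\,t\log_2t\le\big(\tfrac25+o(1)\big)2^k.$$
In a late epoch $k$, each of $\|p\|$, $\|q\|$ and $R$ is at most $\rho_{k-1}\le2^{-2^{k-1}}$. Lemma 4(ii) gives $\|x_t\|\le C\,2^{-2^{k-1}}$. Since $2/5<1/2$, this is at most $t^{-\mu t}$ for large $k$. ∎

### Proof of Theorem 2

We draw $h$ from a random series of bumps, a standard device for nonparametric lower bounds. Let $\psi$ be smooth, equal to $1$ for $\|x\|_\infty\le1/2$, and equal to $0$ for $\|x\|_\infty\ge1$. Let the $\chi_{j,i}$ be independent and uniform on $[-1,1]$, and put
$$h(x)=\alpha\sum_{j\ge1}j^{-2}2^{-j}\sum_{i\in\mathbb Z^d}\chi_{j,i}\,\psi(2^jx-i)\,e_1.$$
At each level $j$, the supports have bounded overlap. The series and its derivative therefore converge uniformly, and the $C^1$ norm is at most $C\alpha$. Fix $\alpha>0$ so that every realization is bounded by $L$ and is $L$-Lipschitz.

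Let $j_t$ be the least $j\ge1$ such that $\|x_t-x_s\|_\infty\ge2^{1-j}$ for all $s<t$. When $j_t$ is finite, let $i_t$ be obtained by rounding the coordinates of $2^{j_t}x_t$, with a fixed rule for ties.

On the event $\{j_t=j,\ i_t=i\}$, the bump with index $(j,i)$ equals $1$ at $x_t$ and vanishes at $x_0,\dots,x_{t-1}$. Changing $\chi_{j,i}$ therefore changes neither $x_0,\dots,x_t$ nor the occurrence of this event. Condition on the seed and on all other coefficients. On this event, $x_{t+1}$ is a fixed vector plus
$$\alpha j^{-2}2^{-j}\chi_{j,i}\,g(x_t)e_1,$$
and $\chi_{j,i}$ is still uniform. By induction, every $j_t$ is finite almost surely.

The norm of $g(x)e_1$ is bounded below on $\mathcal X$. Put $\delta_t=(t+2)^{-3}j_t^{-2}2^{-j_t}$. A union bound over the $t+2$ points $0,x_0,\dots,x_t$, followed by summation over $(j,i)$, gives
$$\mathbb P\Big(x_t\in\mathcal X,\ \min_{z\in\{0,x_0,\dots,x_t\}}\|x_{t+1}-z\|_\infty<\delta_t\Big)\le\frac C{(t+2)^2}.$$
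By the Borel–Cantelli lemma, almost every trajectory that stays in $\mathcal X$ satisfies, for all large $t$,
$$\|x_{t+1}\|\ge\delta_t,\qquad j_{t+1}\le j_t+2\log_2j_t+3\log_2(t+2)+2.$$

Induction on this recursion gives $j_t=O(t^2)$. Substituting this bound gives $j_t=O(t\log t)$, and substituting again gives $j_t\le(5+o(1))\,t\log_2t$. Hence
$$\log_2(1/\delta_t)\le(5+o(1))\,t\log_2t,$$
and so $\|x_t\|\ge t^{-6t}$ for all large $t$.

The stated alternative thus holds almost surely for the joint law of the coefficients and the seed. By Fubini's theorem, some fixed choice of coefficients makes it hold for almost every seed. ∎
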